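# Strong consistency and mean square convergence of maximum quasi-likelihood estimators under the minimal design condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lai, Robbins and Wei proved that least squares with a non-random design is strongly consistent as soon as the smallest eigenvalue of the design matrix diverges. We prove the same for maximum quasi-likelihood estimators with a general link function, a bounded design, and martingale difference errors with only two moments. Every linear function of the parameter is estimated at the mean square rate of the linear model, simultaneously over all later sample sizes and all roots in a compact set. For unbounded designs we give a sufficient condition for strong consistency, and show by a counterexample that its exponent is optimal. The main tool is an inequality for hat matrices: those formed from the initial segments of a design, with arbitrary weights of bounded ratio, are dominated entrywise by a single matrix of bounded norm.

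*Keywords and phrases:* Quasi-likelihood estimation, strong consistency, mean square convergence rates, maximal inequalities.

## 1. Introduction

**1.1. Motivation.** Responses $y_1,y_2,\dots$ are observed at design points $x_1,x_2,\ldots\in\mathbb R^d$, and nothing is specified beyond

$$E[y_i]=h(x_i^T\beta^{(0)}),\qquad \operatorname{Var}(y_i)=v(E[y_i]),\tag{1}$$

with known functions $h$ and $v$. A maximum quasi-likelihood estimator (MQLE) of $\beta^{(0)}$ is a zero of

$$l_n(\beta)=\sum_{i=1}^n g(x_i^T\beta)\,x_i\,\bigl(y_i-h(x_i^T\beta)\bigr),\qquad g=\frac{\dot h}{v\circ h};\tag{2}$$

see Wedderburn (1974). The link is *canonical* if $g\equiv1$. For other links the quasi-likelihood need not be concave, and $l_n$ may have several zeros.

Variation in the design is often expensive. A seller who varies prices to learn demand, for example, loses revenue by doing so. One therefore wants to know how little variation suffices, and what accuracy it buys. Variation is measured by

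$$P_n=\sum_{i=1}^n x_ix_i^T,\qquad \lambda_n=\lambda_{\min}(P_n).$$

For linear regression with a non-random design the answer is known. The variance of $c^T\hat\beta_n$ is proportional to $c^TP_n^{-1}c$, and $\lambda_n\to\infty$ implies strong consistency, however slow the divergence is (Lai, Robbins and Wei, 1978, 1979). We show that this answer extends to the model (1).

**1.2. Literature.** Earlier results can be grouped by what they require of $\lambda_n$.

1. *Power conditions.* Fahrmeir and Kaufmann (1985) prove strong consistency for canonical links when $\lambda_n$ is at least of order $\lambda_{\max}(P_n)^{1/2+\epsilon}$, and for general links when the condition number is bounded. For general links, Yue and Chen (2004) need order $n^{3/4+\epsilon}$, and Yin, Zhang and Zhao (2008) need slightly more than $\{\lambda_{\max}(P_n)\log\lambda_{\max}(P_n)\}^{1/2}$.

   Mean square bounds are due to den Boer and Zwart (2014). They allow adaptive designs, and assume more than two moments and $L_1(n)\ge cn^\alpha$ with $\alpha>1/2$. Here $L_1,L_2$ are lower bounds for the two smallest eigenvalues. Their rate is
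   $$\frac{\log n}{L_1(n)}+\frac{n(d-1)^2}{L_1(n)L_2(n)},\tag{3}$$
   where the second term is absent for canonical links.

2. *Logarithmic conditions.* Lai and Wei (1982) prove consistency of least squares under adaptive designs when $\log\lambda_{\max}(P_n)=o(\lambda_n)$. Chen, Hu and Ying (1999) treat canonical links under this condition.

3. *The minimal condition.* For bounded non-random designs and canonical links, Chen, Hu and Ying (1999) state that $\lambda_n\to\infty$ suffices. Their proof is reported to contain an error; see Zhang and Liao (2008, p. 1289) and den Boer and Zwart (2014, Section 1.2). We know of no published repair, and of no result of this strength for general links.

The difficulty is already visible for canonical links. The estimation error equals

$$\Bigl(\sum_{i\le n}w_ix_ix_i^T\Bigr)^{-1}\sum_{i\le n}x_i\,(y_i-E[y_i]),$$

with weights that depend on the estimator. One would like to compare this with the least squares error, but $(\sum w_ix_ix_i^T)^{-1}P_n$ is not bounded. For the two points $(1,\epsilon)$ and $(1,-\epsilon)$, with weights $2$ and $1$, one of its entries is $-1/(4\epsilon)$. Working in the norm $\|P_n^{1/2}\cdot\|$ avoids this problem. In that norm, however, the almost sure fluctuations of the best determined direction can exceed any given function of $\lambda_n$.

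**1.3. Assumptions and contributions.** The design is non-random, and $P_{n_0}$ is invertible for some $n_0$. The functions $h$ and $g$ are continuously differentiable, with $\dot h>0$ and $g>0$. Write

$$t_i=x_i^T\beta^{(0)},\quad e_i=y_i-h(t_i),\quad \sigma_i^2=v(h(t_i)),\quad f_i=g(t_i)\dot h(t_i),\quad F_n=\sum_{i\le n}f_ix_ix_i^T .$$

The errors $(e_i)$ are martingale differences for a filtration $(\mathcal F_i)$, and

$$\sup_iE|e_i/\sigma_i|^r<\infty\quad\text{for some }r\ge2.\tag{4}$$

Under (1), condition (4) always holds with $r=2$. We obtain the following results.

1. For bounded designs and general links, the mean square error of $c^T\hat\beta_n$ is $O(c^TP_n^{-1}c)$. This remains true after taking the supremum over all later times and all roots in a ball of any fixed radius (Theorem 1). In particular, $\lambda_n\to\infty$ implies strong consistency, and no weaker condition can do so.

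2. With one more derivative, the root in any compact neighborhood of $\beta^{(0)}$ is eventually unique, and it is almost surely asymptotically linear. If $r>2$, its mean square error is asymptotic to $\operatorname{tr}F_n^{-1}$ (Theorem 2).

3. For a class of links with slopes bounded above and below, the design can be completely arbitrary (Theorem 3). For logit and log links, unbounded designs are covered by a leverage condition (Theorem 4). Its exponent cannot be lowered when $r=2$ (Theorem 5).

The central step is Proposition 1, a maximal inequality for least squares that holds simultaneously for all weights of bounded ratio in the design matrix. Its proof uses induction on the number of regressors, as in Lai, Robbins and Wei (1979). The new ingredient is the entrywise domination of hat matrices in Lemma 2. That lemma is related to the matrix Carleson embedding theorem of Culiuc and Treil (2019). The restriction to initial segments matters: the corresponding maximal operator over all dyadic intervals is unbounded (Nazarov, Petermichl, Škreb and Treil, 2022).

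Our results do not cover adaptive designs. In that setting $\lambda_n\to\infty$ is insufficient even for least squares (Lai and Wei, 1982, Example 1).

**1.4. Applications.** Theorems 1 and 2 apply to logistic, probit, complementary log-log and Poisson regression. Taking $v\equiv1$, they also apply to the stationary points of nonlinear least squares with a smooth increasing $h$ satisfying $\dot h>0$.

For a bounded price schedule fixed in advance, take $x_i=(1,p_i)^T$ and let $\bar p_n$ be the average price. Theorem 1 bounds the mean square error of the price sensitivity by $C/\sum_{i\le n}(p_i-\bar p_n)^2$. This includes dispersion of order $\sqrt n$, which the assumptions behind (3) exclude, and every slower order. Taking $c=(1,\bar p_n)^T$ gives $c^TP_n^{-1}c=1/n$. Thus any root in a fixed compact set estimates demand at the average price with mean square error $O(1/n)$, even if the price sensitivity is never learned.

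**1.5. Organization of the paper.** Sections 2 and 3 state the results for bounded and unbounded designs. Section 4 derives them from the maximal inequalities in the Appendix.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|Y\|_r=(E|Y|^r)^{1/r}$ for a real random variable $Y$. For vectors and matrices, $|\cdot|$ and $\le$ are entrywise, while $\preceq$ is the positive semidefinite order. Entries are denoted by $a[i]$ and $A[i,j]$, and $\delta_j$ is the $j$-th coordinate vector. The closed ball of radius $\rho$ around $\beta^{(0)}$ is $B_\rho$. We put $\sup\emptyset=0$. Constants $C$ may change from line to line.

## 2. Results for bounded designs

We first write (2) as a fixed point equation. Put

$$\omega_i(\beta)=g(x_i^T\beta)\int_0^1\dot h\bigl(t_i+s\,x_i^T(\beta-\beta^{(0)})\bigr)\,ds,$$

and, for $m\ge n_0$,

$$\Psi_m(\beta)=\Bigl(\sum_{i\le m}\omega_i(\beta)x_ix_i^T\Bigr)^{-1}\sum_{i\le m}g(x_i^T\beta)\,x_ie_i .$$

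Then

$$l_m(\beta)=0\iff\beta-\beta^{(0)}=\Psi_m(\beta).\tag{5}$$

The following lemma bounds $\Psi_m$ uniformly in $m$ and $\beta$. Its form allows us to use it again in Section 3.

**Lemma 1.** *Let $n_0\le n<N\le\infty$, $\rho>0$ and $\kappa\ge1$. Suppose that for all $i<N$ and $|s|\le\rho$,*

$$\|x_i\|\le1,\qquad \frac{g(t_i+s)}{g(t_i)},\ \frac{\dot h(t_i+s)}{\dot h(t_i)}\in[\kappa^{-1},\kappa],\qquad|\dot g(t_i+s)|\le\kappa g(t_i).\tag{6}$$

*Then for every $c\in\mathbb R^d$,*

$$E\Bigl[\sup_{n\le m<N}\ \sup_{\beta\in B_\rho}|c^T\Psi_m(\beta)|^r\Bigr]\le C\,(c^TF_n^{-1}c)^{r/2}.\tag{7}$$

*Moreover, for $0<\eta\le\rho$, the following holds with probability at least $1-C\eta^{-r}\lambda_{\min}(F_n)^{-r/2}$: for every $n\le m<N$, the function $l_m$ has a zero in $B_\eta$ and none in $B_\rho\setminus B_\eta$. The constant depends only on $d,r,\rho,\kappa$ and the bound in (4).*

In the rest of this section we assume $\sup_i\|x_i\|<\infty$. Let $\mathcal Z_m(\rho)$ be the set of zeros of $l_m$ in $B_\rho$. As in Chang (1999) and den Boer and Zwart (2014), existence is described by the last time

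$$N_\rho=\sup\{m\ge n_0:\mathcal Z_m(\rho)=\emptyset\}.$$

**Theorem 1.** *For every $\rho>0$ there is a constant $C$ such that, for all $n\ge n_0$ and $c\in\mathbb R^d$,*

$$E\Bigl[\sup_{m\ge n}\ \sup_{\beta\in\mathcal Z_m(\rho)}|c^T(\beta-\beta^{(0)})|^r\Bigr]\le C\,(c^TP_n^{-1}c)^{r/2}\tag{8}$$

*and*

$$P(N_\rho\ge n)\le C\lambda_n^{-r/2}.\tag{9}$$

*The constant depends on the design only through $d$ and $\sup_i\|x_i\|$.*

The order in (8) is attained in the Gaussian linear model, already at the single time $m=n$. By (9), if $\lambda_n$ grows at least like $n^\alpha$ for any $\alpha>0$, then $E[N_\rho^q]<\infty$ for $0<q<r\alpha/2$.

**Corollary 1.** *Let $\rho,\epsilon>0$. If $\lambda_n\to\infty$, then $N_\rho<\infty$ a.s., and*

$$\sup_{\beta\in\mathcal Z_n(\rho)}\|\beta-\beta^{(0)}\|=o\bigl(\lambda_n^{-1/2}(\log\lambda_n)^{1/r+\epsilon}\bigr)\quad\text{a.s.}$$

*Whether or not $\lambda_n$ diverges, if $c\ne0$ and $s_n=c^TP_n^{-1}c\to0$, then*

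$$\sup_{\beta\in\mathcal Z_n(\rho)}|c^T(\beta-\beta^{(0)})|=o\bigl(s_n^{1/2}|\log s_n|^{1/r+\epsilon}\bigr)\quad\text{a.s.}$$

For $r=2$, the first rate is the one stated by Chen, Hu and Ying (1999) for canonical links. The second is the rate of Lai, Robbins and Wei (1979) for the linear model.

**Remark 1.** The condition $\lambda_n\to\infty$ is necessary, by a standard argument (cf. Wu, 1981). If $\lambda_n$ is bounded, a limit point $c$ of the corresponding unit eigenvectors satisfies $\sum_i(c^Tx_i)^2<\infty$. Take independent normal responses with moments (1). The squared Hellinger distance between the laws of $y_i$ under $\beta^{(0)}$ and $\beta^{(0)}+c$ is $O((c^Tx_i)^2)$. By Kakutani (1948), the two laws of the whole sequence are equivalent. No estimator is then consistent at both parameters.

The next theorem deals with multiple roots (see Small, Wang and Yang, 2000) and identifies the leading term of the error. Let $\mathcal K$ be a compact set with $\beta^{(0)}$ in its interior. Let $\hat\beta_n$ be any $\mathcal K$-valued estimator that is a zero of $l_n$ whenever $\mathcal K$ contains one.

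**Theorem 2.** *Suppose that $h$ and $g$ are twice continuously differentiable, $E[e_i^2\mid\mathcal F_{i-1}]=\sigma_i^2$, and $\lambda_n\to\infty$. With probability at least $1-C\lambda_n^{-r/2}$, the function $l_m$ has exactly one zero in $\mathcal K$ for every $m\ge n$. For every $\epsilon>0$,*

$$F_n^{1/2}(\hat\beta_n-\beta^{(0)})=F_n^{-1/2}l_n(\beta^{(0)})+o\bigl(\lambda_n^{-1/2}(\log\lambda_n)^{2/r+\epsilon}\bigr)\quad\text{a.s.}\tag{10}$$

*If $r>2$, then*

$$E\|\hat\beta_n-\beta^{(0)}\|^2=(1+o(1))\operatorname{tr}F_n^{-1}.\tag{11}$$

**Remark 2.** The leading term in (10) is the normalized least squares error for the design $f_i^{1/2}x_i$ and the errors $e_i/\sigma_i$. Central limit theorems and laws of the iterated logarithm for that linear model therefore carry over to the MQLE.

## 3. Results for unbounded designs

If the link neither flattens nor steepens indefinitely, boundedness of the design can be dropped.

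**Theorem 3.** *Suppose that $\dot h$ and $g$ take values in a compact subset of $(0,\infty)$. Suppose also that either the link is canonical, or the errors are independent and $\int_{\mathbb R}|\dot g|<\infty$. Then for every design, $l_m$ has a zero for all $m\ge n_0$, and (8) holds with the supremum over all zeros in $\mathbb R^d$. In particular, $\lambda_n\to\infty$ implies that all zeros converge a.s. to $\beta^{(0)}$.*

The logit and log links are not of this type. To treat them, put

$$M_n=\max_{i\le n}\|x_i\|,\qquad\mu_n=\max_{i\le n}x_i^TF_n^{-1}x_i,\qquad\|u\|_{(n)}=\max_{i\le n}|x_i^Tu| .$$

Conditions of the form $\mu_n\to0$ are classical in the study of asymptotic normality (Haberman, 1977). Strong consistency requires only a logarithmic margin, and no restriction on the condition number.

**Theorem 4.** *Suppose that $\log\dot h$ and $\log g$ are Lipschitz on $\mathbb R$, and that for some $\epsilon>0$,*

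$$\mu_n\,\{\log(2+M_n)\}^{2/r+\epsilon}\to0.\tag{12}$$

*Let $\rho>0$. Almost surely, $l_n$ has a zero with $\|\beta-\beta^{(0)}\|_{(n)}\le\rho$ for all large $n$, and the supremum of $\|\beta-\beta^{(0)}\|_{(n)}$ over these zeros tends to $0$. In particular, they converge to $\beta^{(0)}$.*

The Lipschitz assumption holds for logistic regression, and for the log link with a power or negative binomial variance function. For bounded designs, (12) is equivalent to $\lambda_n\to\infty$.

Under (1) alone, Theorem 4 permits any exponent greater than $1$. No exponent smaller than $1$ suffices.

**Theorem 5.** *Let $d=2$, $h=\exp$, $v(y)=y$ and $\beta^{(0)}=0$. There are a non-random design and independent nonnegative responses satisfying (1), with*

$$F_n=P_n,\qquad\lambda_n\to\infty,\qquad M_n\to\infty,\qquad\mu_n=O\Bigl(\frac{\log\log M_n}{\log M_n}\Bigr),$$

*such that almost surely $l_n$ has no zero in $B_1$ for infinitely many $n$.*

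Least squares with the same design and errors is strongly consistent. Thus the boundedness assumption in Section 2 marks a real difference between linear and generalized linear models.

## 4. Proofs

**Proof of Lemma 1.** For $i<N$ put

$$z_i=f_i^{1/2}x_i,\qquad w_i=\frac{\omega_i(\beta)}{f_i},\qquad\xi_i(\beta)=\frac{g(x_i^T\beta)}{g(t_i)}\,\frac{e_i}{\sigma_i}.$$

For $i\ge N$ put $z_i=0$ and $\xi_i=0$. Since $g(t_i)\sigma_i=f_i^{1/2}$, we have, for $n\le m<N$,

$$\Psi_m(\beta)=\Bigl(\sum_{i\le m}w_iz_iz_i^T\Bigr)^{-1}\sum_{i\le m}z_i\xi_i(\beta),\qquad\sum_{i\le n}z_iz_i^T=F_n.$$

By (6), the weights lie in $[\kappa^{-2},\kappa^2]$ for $\beta\in B_\rho$. By Lemma 3, a constant multiple of $(\xi_i(\beta))_{\beta\in B_\rho}$ satisfies (18). Proposition 1 now gives (7).

Apply (7) to the coordinate vectors and use Markov's inequality. With the stated probability, $\|\Psi_m(\beta)\|\le\eta$ for all $n\le m<N$ and $\beta\in B_\rho$. On this event the continuous map $\beta\mapsto\beta^{(0)}+\Psi_m(\beta)$ sends $B_\rho$ into $B_\eta$. Brouwer's theorem and (5) complete the proof. ∎

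**Proof of Theorem 1.** Rescale the design and the parameter so that $\|x_i\|\le1$. The $t_i$ lie in a compact interval. Hence (6) holds for some $\kappa$, and $C^{-1}P_n\preceq F_n\preceq CP_n$. Apply Lemma 1 with $N=\infty$ and $\eta=\rho$, and use (5). ∎

**Proof of Corollary 1.** Finiteness of $N_\rho$ follows from (9). Let $n_k$ be the first index with $s_n\le2^{-k}$. By (8), Markov's inequality and the Borel–Cantelli lemma, almost surely for all large $k$,

$$\sup_{m\ge n_k}\ \sup_{\beta\in\mathcal Z_m(\rho)}|c^T(\beta-\beta^{(0)})|\le2^{-k/2}k^{1/r+\epsilon/2}.$$

Using this when $2^{-k-1}<s_n\le2^{-k}$ gives the second rate. For the first, sum (8) over the coordinate vectors and repeat the argument with $1/\lambda_n$ in place of $s_n$. ∎

**Proof of Theorem 2.** Assume $\|x_i\|\le1$, and choose $\rho$ with $\mathcal K\subset B_\rho$. Following the expansions of Chang (1999) and den Boer and Zwart (2014), introduce

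$$A_m=l_m(\beta^{(0)}),\qquad D_m=\sum_{i\le m}\dot g(t_i)e_ix_ix_i^T,\qquad J_m=\sum_{i\le m}\bigl(|e_i|-E[|e_i|\mid\mathcal F_{i-1}]\bigr)x_ix_i^T.$$

Define

$$W_n=\lambda_n^{1/4}\sup_{m\ge n}\Bigl(\sup_{\beta\in B_\rho}\|P_m^{1/4}\Psi_m(\beta)\|+\|P_m^{-1/2}D_mP_m^{-1/4}\|+\|P_m^{-1/2}J_mP_m^{-1/4}\|\Bigr).$$

Lemmas 3, 4 and 5 give $\|W_n\|_r\le C$. Fix a small $\eta\in(0,1]$ with $B_\eta\subset\mathcal K$, and put $G_n=\{W_n\le\eta\lambda_n^{1/2}\}$. Then $P(G_n^c)\le C\lambda_n^{-r/2}$.

*Uniqueness.* On $G_n$, for every $m\ge n$,

$$\sup_{\beta\in B_\rho}\|\Psi_m(\beta)\|\le\eta,\qquad D_m\preceq\eta P_m,\qquad\sum_{i\le m}q_ix_ix_i^T\preceq C_1P_m.\tag{13}$$

Here $q_i=1+|e_i|$, and $C_1$ does not depend on $\eta$. As in Lemma 1, there is a zero in $B_\eta$ and none in $B_\rho\setminus B_\eta$.

Put $\psi_i(s)=g(t_i+s)(y_i-h(t_i+s))$. Then $\dot\psi_i(0)=\dot g(t_i)e_i-f_i$, and $|\ddot\psi_i|\le Cq_i$ on $[-1,1]$. For $\|u\|\le\eta$, the Jacobian of $l_m$ at $\beta^{(0)}+u$ therefore satisfies

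$$\sum_{i\le m}\dot\psi_i(x_i^Tu)x_ix_i^T\preceq-F_m+\eta(1+CC_1)P_m.$$

For $\eta$ small enough this is negative definite, so the zero is unique.

*Linearization.* Still on $G_n$, let $u=\hat\beta_m-\beta^{(0)}$. By (5), $\|P_m^{1/4}u\|\le W_n\lambda_n^{-1/4}$. Taylor's theorem gives

$$F_mu-A_m=D_mu+\sum_{i\le m}\theta_ix_i,\qquad|\theta_i|\le Cq_i(x_i^Tu)^2.\tag{14}$$

Let $a_1,\dots,a_d$ be orthonormal eigenvectors of $P_m$, with eigenvalues $\tau_1,\dots,\tau_d$. Since $|x_i^Ta_j|\le1$, (13) implies $\sum_{i\le m}q_i(x_i^Ta_j)^4\le C_1\tau_j$. By Minkowski's inequality,

$$\Bigl(\sum_{i\le m}q_i(x_i^Tu)^4\Bigr)^{1/4}\le\sum_{j=1}^d(C_1\tau_j)^{1/4}|a_j^Tu|\le C\|P_m^{1/4}u\|.$$

The Cauchy–Schwarz inequality and (13) then give

$$\Bigl\|P_m^{-1/2}\sum_{i\le m}\theta_ix_i\Bigr\|\le C\Bigl(\sum_{i\le m}q_i(x_i^Tu)^4\Bigr)^{1/2}\le CW_n^2\lambda_n^{-1/2}.$$

Also $\|P_m^{-1/2}D_mu\|\le W_n^2\lambda_n^{-1/2}$. Substituting in (14), we obtain on $G_n$

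$$\sup_{m\ge n}\bigl\|F_m^{1/2}(\hat\beta_m-\beta^{(0)})-F_m^{-1/2}A_m\bigr\|\le CW_n^2\lambda_n^{-1/2}.\tag{15}$$

Let $n_k$ be the first index with $\lambda_n\ge2^k$. Almost surely $W_{n_k}\le k^{1/r+\epsilon/3}$ for all large $k$, and hence $G_{n_k}$ occurs for all large $k$. Thus (15) implies (10).

*Mean square error.* Put $Y=W_n\lambda_n^{-1/2}$ and $R=\hat\beta_n-\beta^{(0)}-F_n^{-1}A_n$. If $Y\le\eta$, then (15) gives $\|R\|\le CY^2$. If $Y>\eta$, then $\|R\|\le\rho+Y\le CY$, because $F_n^{-1}A_n=\Psi_n(\beta^{(0)})$. With $s=\min(r,4)>2$, it follows that

$$E\|R\|^2\le C\,E[Y^s]\le C\lambda_n^{-s/2}=o(\lambda_n^{-1}).$$

Since $E\|F_n^{-1}A_n\|^2=\operatorname{tr}F_n^{-1}\ge1/(C\lambda_n)$, this proves (11). ∎

**Proof of Theorem 3.** The weights $\omega_i(\beta)$ lie in a fixed compact subset of $(0,\infty)$, and $\sup_i\|e_i\|_r<\infty$. For each $m\ge n_0$, the map $\Psi_m$ is continuous and bounded on $\mathbb R^d$. Brouwer's theorem gives a solution of (5).

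By Proposition 1, it remains to verify (18), up to a constant, for $\xi_i(\beta)=g(x_i^T\beta)e_i$ and $\beta\in\mathbb R^d$. For a canonical link this follows from (16) and Minkowski's inequality.

In the other case, $g(t)=g(-\infty)+\int\mathbf 1\{t>s\}\dot g(s)\,ds$. Hence for $n\le N$,

$$\Bigl|\sum_{i\le n}a_ig(x_i^T\beta)e_i\Bigr|\le\Bigl(g(-\infty)+\int|\dot g|\Bigr)\max_{S\in\mathcal S}\Bigl|\sum_{i\in S}a_ie_i\Bigr|,$$

where $\mathcal S$ consists of the sets $\{i\le n:x_i^T\beta>s\}$ with $n\le N$, $\beta\in\mathbb R^d$ and $s\in\mathbb R$. These are intersections of initial segments with half-spaces, so the VC dimension of $\mathcal S$ is bounded in terms of $d$. Now apply (17) and Minkowski's inequality. ∎

**Proof of Theorem 4.** Let $\Delta_n$ be the largest absolute determinant of $d$ vectors chosen from $x_1,\dots,x_n$. It is nondecreasing, and $0<\Delta_n\le M_n^d$ for $n\ge n_0$. Divide these indices into the intervals

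$$\mathcal I_k=\{n\ge n_0:2^k\le\Delta_n<2^{k+1}\}.$$

Fix $n\in\mathcal I_k$, and let the columns of $\Gamma$ be $d$ design vectors attaining $\Delta_n$. By Cramer's rule, the entries of $\Gamma^{-1}x_i$ are at most $2$ in absolute value for all $i$ up to the end of $\mathcal I_k$. Change coordinates by

$$x_i'=\frac{\Gamma^{-1}x_i}{2\sqrt d},\qquad u'=2\sqrt d\,\Gamma^Tu.$$

This preserves $x_i^Tu$, and $\|x_i'\|\le1$ for all such $i$. For $m\in\mathcal I_k$ with $m\ge n$,

$$\|u\|_{(m)}\le\|u'\|\le2d\|u\|_{(m)}.$$

The transformed information matrix satisfies

$$\operatorname{tr}\bigl((F_n')^{-1}\bigr)=4d\operatorname{tr}(\Gamma^TF_n^{-1}\Gamma)\le4d^2\mu_n.$$

The Lipschitz assumption gives (6) for radius $2d\rho$, with $\kappa$ independent of $n$ and $k$. Let $0<\eta\le\rho$. By Lemma 1, outside an event of probability at most $C\eta^{-r}\mu_n^{r/2}$, the following holds for all $m\in\mathcal I_k$ with $m\ge n$: there is a zero with $\|\beta-\beta^{(0)}\|_{(m)}\le\eta$, and none with $\eta<\|\beta-\beta^{(0)}\|_{(m)}\le\rho$.

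If there are only finitely many nonempty intervals, let $n\to\infty$ in the last one and use $\mu_n\to0$. Otherwise take $n=\min\mathcal I_k$ for each nonempty interval. Since $M_n\ge2^{k/d}$, condition (12) gives $\mu_n^{r/2}=O(k^{-1-\epsilon r/2})$, and the Borel–Cantelli lemma applies. In both cases, let $\eta$ decrease to $0$ along a sequence. The last assertion follows because $\|\cdot\|_{(n)}\ge\|\cdot\|_{(n_0)}$, and the latter is a norm. ∎

**Proof of Theorem 5.** For $k\ge2$ put $L_k=\lceil\log k\rceil$ and $m_k=kL_k$. Block $k$ of the design consists of $m_k$ copies of $(2^k,0)^T$, followed by one point $(2^kL_k,1)^T$.

For $s\ge1$, let $Q_s$ be the law with mass $1/(1+s^2)$ at $1+s$ and the remaining mass at $1-1/s$. Its mean and variance are both $1$. Let the responses be independent. In block $k$, the first $m_k$ have law $Q_{20m_k}$, and the last has law $Q_1$, which is supported on $\{0,2\}$. Then (1) holds and $F_n=P_n$.

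Let $n$ belong to block $k\ge3$. Since $(p+q)^2\ge q^2/2-p^2$,

$$u^TP_nu\ge\sum_{j=2}^{k-1}\Bigl(4^j(m_j-L_j^2)u[1]^2+\tfrac12u[2]^2\Bigr)\ge C^{-1}\bigl(4^kkL_k\,u[1]^2+k\,u[2]^2\bigr).$$

Thus $\lambda_n\to\infty$ and $\mu_n=O(L_k/k)$. As $\log M_n$ is of exact order $k$, the design has the stated properties.

The probability that block $k$ contains a response equal to $1+20m_k$ is asymptotic to $1/(400kL_k)$. These events are independent and their probabilities have infinite sum, so almost surely infinitely many occur.

Let $n$ be the end of such a block, with $k\ge6$. Suppose that $l_n(a,b)=0$ and $b\ge-1$. The second coordinate of this equation gives

$$\sum_{j=2}^k\exp(2^jL_ja+b)\le2k.$$

In particular, $2^kL_ka\le1+\log(2k)\le2L_k$. Hence $2^ja\le2$ for all $j\le k$. Because the responses are nonnegative, the first coordinate of $l_n(a,b)$ is at least

$$20\cdot2^km_k-\exp(2)\sum_{j=2}^k2^jm_j-2^kL_k\cdot2k\ \ge\ 2^km_k\bigl(18-2\exp(2)\bigr)>0.$$

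This contradiction shows that $l_n$ has no zero in $B_1$. ∎

## Appendix: Auxiliary results

We use two standard inequalities. First, for a real martingale with differences $\zeta_i$ and $1\le q<\infty$,

$$\Bigl\|\max_n\Bigl|\sum_{i\le n}\zeta_i\Bigr|\Bigr\|_q\le C_q\Bigl\|\Bigl(\sum_i|\zeta_i|^2\Bigr)^{1/2}\Bigr\|_q.\tag{16}$$

This is the Burkholder–Davis–Gundy inequality (Burkholder, 1973). It also holds for martingales with values in $L^p$, $2\le p<\infty$, with norms in place of absolute values and a constant depending on $p$ and $q$ (Pisier, 2016, Chapter 10).

Second, let $\zeta_1,\dots,\zeta_N$ be independent and centered, and let $\mathcal S$ be a class of subsets of $\{1,\dots,N\}$ with VC dimension at most $D$. Then

$$\Bigl\|\max_{S\in\mathcal S}\Bigl|\sum_{i\in S}\zeta_i\Bigr|\Bigr\|_r\le C_{D,r}\Bigl\|\Bigl(\sum_i\zeta_i^2\Bigr)^{1/2}\Bigr\|_r;\tag{17}$$

see Pollard (1990, Sections 4 and 7).

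Let $\xi_i(\theta)$ be real random variables, continuous in a parameter $\theta$ that ranges over a subset of a Euclidean space. We assume only that, for some $r\ge2$, every $N$ and every non-random $a\in\mathbb R^N$,

$$\Bigl\|\sup_\theta\max_{n\le N}\Bigl|\sum_{i\le n}a[i]\,\xi_i(\theta)\Bigr|\Bigr\|_r\le\|a\|.\tag{18}$$

For an arbitrary non-random design, $\kappa\ge1$ and $w\in[1,\kappa]^m$, put

$$u_m(w,\theta)=\Bigl(\sum_{i\le m}w_ix_ix_i^T\Bigr)^{-1}\sum_{i\le m}x_i\xi_i(\theta).$$

**Proposition 1.** *If (18) holds and $P_n$ is invertible, then for every $c\in\mathbb R^d$,*

$$\Bigl\|\sup_{m\ge n}\ \sup_{w,\theta}|c^Tu_m(w,\theta)|\Bigr\|_r\le C\,(c^TP_n^{-1}c)^{1/2},$$

*where $C$ depends only on $d$ and $\kappa$.*

By scaling, $[1,\kappa]$ may be replaced by any compact subset of $(0,\infty)$. The supremum over $w$ is inside the expectation, so the weights may depend on all the data.

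To prepare the proof, let $X$ be an $N\times d$ matrix of any rank. Let $I_n$ be the projection of $\mathbb R^N$ onto its first $n$ coordinates. Write $X_n=I_nX$, let $E_n$ be the column space of $X_n$, and let $\Pi_n$ be the orthogonal projection onto $E_n$.

For $w\in[1,\kappa]^N$ put $\Omega=\operatorname{diag}(w)$. Define $H_n^w=\sum\phi\phi^T$, where $\phi$ runs through a basis of $E_n$ that is orthonormal for the inner product $a^T\Omega b$. Then $H_n^w\Omega$ is the projection onto $E_n$ for this inner product. Unit weights give $H_n^w=\Pi_n$. If $X_n$ has rank $d$, then $H_n^w=X_n(X_n^T\Omega X_n)^{-1}X_n^T$.

**Lemma 2.** *There is a constant $C$, depending only on $d$ and $\kappa$, such that the following hold for every $N$ and $X$.*

*(i) There is a nonnegative matrix $T$ with $\|T\|\le C$ and $|H_n^w|\le T$ for all $n\le N$ and $w\in[1,\kappa]^N$.*

*(ii) If (18) holds and $\xi(\theta)=(\xi_1(\theta),\dots,\xi_N(\theta))^T$, then for every $a\in\mathbb R^N$,*

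$$\Bigl\|\sup_\theta\max_{n\le N}|a|^T|\Pi_n\xi(\theta)|\Bigr\|_r\le C\|a\|.$$

*Proof.* We use induction on $d$, the case $d=0$ being trivial. Let $b$ be the last column of $X$. Primes denote objects formed from the first $d-1$ columns.

Let $R_n$ be the space of vectors supported on $\{1,\dots,n\}$ and orthogonal to those $d-1$ columns. The orthogonal projection onto $R_n$ is $I_n-\Pi_n'$, and $R_{n-1}=R_n\cap\delta_n^\perp$. Put

$$b_n=(I_n-\Pi_n')b,\qquad V_n=\|b_n\|^2.$$

Then $V_0=0$, the sequence $(V_n)$ is nondecreasing, and $E_n$ is the orthogonal sum of $E_n'$ and the span of $b_n$.

*Step 1: domination of the residuals.* We construct nonnegative vectors $\Phi_k$, $k\in\mathbb Z$, such that

$$\Bigl\|\sum_k\Phi_k\Phi_k^T\Bigr\|\le C,\qquad|b_n|\le2^{k/2}\Phi_k\quad\text{whenever }V_n\le2^k.\tag{19}$$

Suppose first that each leverage $\pi_l=\Pi_l'[l,l]$ is either equal to $1$ or at most $1/2$. The orthogonal complement of $R_{l-1}$ in $R_l$ is spanned by $(I-\Pi_l')\delta_l$, whose squared norm is $1-\pi_l$. Consequently

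$$b_l-b_{l-1}=\alpha_l(I-\Pi_l')\delta_l,\qquad\alpha_l^2\le2(V_l-V_{l-1}),$$

where we take $\alpha_l=0$ if $\pi_l=1$. By the induction hypothesis,

$$|b_n|\le(I+T')\sum_{l\le n}|\alpha_l|\delta_l.$$

Define $\varphi_k=2^{-k/2}\sum_{l:V_l\le2^k}|\alpha_l|\delta_l$. Then

$$0\le\varphi_j^T\varphi_k\le2\cdot2^{-|j-k|/2}.$$

The Gram matrix of these vectors has row sums at most $12$, so $\|\sum_k\varphi_k\varphi_k^T\|\le12$. Hence $\Phi_k=(I+T')\varphi_k$ satisfies (19).

For general $X$, replace every row by $M$ consecutive copies of that row, each divided by $\sqrt M$. The new matrix is $UX$, where $U$ is nonnegative and $U^TU=I$. Consider the leverages for its first $d-1$ columns.

- A copy other than the first has leverage at most $1/2$, since it equals the preceding row.
- A first copy outside the span of the preceding rows has leverage $1$.
- A first copy inside that span has leverage $O(1/M)$, since the Gram matrix of the preceding rows does not depend on $M$.

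For large $M$, the special case therefore applies to $UX$. It gives vectors $\tilde\Phi_k$, with a constant independent of $M$. The residual of $UX$ at time $nM$ is $Ub_n$, which has squared norm $V_n$. Since $|b_n|=U^T|Ub_n|$, the vectors $\Phi_k=U^T\tilde\Phi_k$ satisfy (19) for $X$.

*Step 2: proof of (i).* If $V_n=0$, then $H_n^w=H_n'^{\,w}$. Otherwise choose $k$ with $2^{k-1}<V_n\le2^k$, and put

$$z=b_n-H_n'^{\,w}\Omega b_n.$$

Gram–Schmidt orthogonalization gives

$$H_n^w=H_n'^{\,w}+\frac{zz^T}{z^T\Omega z}.$$

Since $b_n\perp E_n'$, we have $z^T\Omega z\ge\|z\|^2\ge V_n>2^{k-1}$. By (19), $|z|\le2^{k/2}(I+\kappa T')\Phi_k$. Thus (i) holds with

$$T=T'+2(I+\kappa T')\Bigl(\sum_k\Phi_k\Phi_k^T\Bigr)(I+\kappa T')^T.$$

*Step 3: proof of (ii).* Let $n(k)$ be the largest $n\in\{0,\dots,N\}$ with $V_n\le2^k$. Since the spaces $R_n$ are nested, $b_n=(I_n-\Pi_n')b_{n(k)}$ for $n\le n(k)$. Therefore

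$$|b_n^T\xi(\theta)|\le|b_{n(k)}^TI_n\xi(\theta)|+|b_{n(k)}|^T|\Pi_n'\xi(\theta)|.$$

The vector $b_{n(k)}$ is non-random and has norm at most $2^{k/2}$. By (18) and the induction hypothesis, the variables

$$Z_k=2^{-k/2}\sup_\theta\max_{n\le n(k)}|b_n^T\xi(\theta)|$$

satisfy $\|Z_k\|_r\le C$.

If $V_n=0$, then $\Pi_n=\Pi_n'$. If $2^{k-1}<V_n\le2^k$,, then $\Pi_n=\Pi_n'+b_nb_n^T/V_n$, and (19) gives

$$|\Pi_n\xi(\theta)|\le|\Pi_n'\xi(\theta)|+2Z_k\Phi_k.$$

Finally, because $r\ge2$,

$$\Bigl\|\sup_kZ_k\,|a|^T\Phi_k\Bigr\|_r\le C\Bigl(\sum_k(|a|^T\Phi_k)^r\Bigr)^{1/r}\le C\Bigl(\sum_k(|a|^T\Phi_k)^2\Bigr)^{1/2}\le C\|a\|.$$

Together with the induction hypothesis, this proves (ii). ∎

**Remark 3.** If $X$ is a single column of ones, the smallest choice is $T[i,j]=1/\max(i,j)$. Part (i) is then a form of Hardy's inequality. We have not tried to optimize the dependence on $d$.

**Proof of Proposition 1.** Fix $N\ge n$, and let $X$ have rows $x_1^T,\dots,x_N^T$. Put $a=X_nP_n^{-1}c$. Then $\|a\|^2=c^TP_n^{-1}c$, and $X_m^Ta=c$ for $n\le m\le N$. Since $H_m^w=H_m^w\Pi_m$, Lemma 2(i) gives

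$$|c^Tu_m(w,\theta)|=|a^TH_m^w\Pi_m\xi(\theta)|\le(T^T|a|)^T\,|\Pi_m\xi(\theta)|.$$

The vector $T^T|a|$ is non-random, does not depend on $m$ or $w$, and has norm at most $C\|a\|$. Apply Lemma 2(ii) and let $N\to\infty$. ∎

The next lemma verifies (18) for martingale differences. Treating an estimating function as a martingale in a function space is an idea also used by Lai (1994).

**Lemma 3.** *Let $(\zeta_i)$ be martingale differences with $\|\zeta_i\|_r\le1$. Let $\phi_i$ be non-random continuously differentiable functions on $B_\rho$, with $|\phi_i|\le1$ and $\|\nabla\phi_i\|\le1$. Then $\xi_i(\beta)=\phi_i(\beta)\zeta_i/C$ satisfies (18), for a constant $C$ depending only on $d,r,\rho$.*

*Proof.* Take $p=d+1$. Morrey's inequality gives, for continuously differentiable $f$,

$$\sup_{B_\rho}|f|\le C\Bigl(\|f\|_{L^p(B_\rho)}+\sum_{j=1}^d\|\partial_jf\|_{L^p(B_\rho)}\Bigr).$$

The function $\sum_{i\le n}a[i]\phi_i\zeta_i$ and each of its partial derivatives are $L^p(B_\rho)$-valued martingales. Their increments have norm at most $C|a[i]\zeta_i|$. Apply (16), together with the bound $\|(\sum_ia[i]^2\zeta_i^2)^{1/2}\|_r\le\|a\|$ from Minkowski's inequality. ∎

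The last two lemmas are needed only for Theorem 2.

**Lemma 4.** *Under the assumptions of Proposition 1,*

$$E\Bigl[\sup_{m\ge n}\ \sup_{w,\theta}\|P_m^{1/4}u_m(w,\theta)\|^r\Bigr]\le C\lambda_n^{-r/4}.$$

*Proof.* Fix $m,w,\theta$, and put $A=\sum_{i\le m}w_ix_ix_i^T$. For $J\subset\{1,\dots,d\}$, let $A_J$ be the principal submatrix. Let $u^J$ be the analogue of $u_m(w,\theta)$ using only the regressors in $J$. Vectors indexed by $J$ are extended by zeros, and $u^\emptyset=0$.

For $j\in J$, the normal equations give

$$u^J-u^{J\setminus\{j\}}=u^J[j]\,\gamma,\qquad\gamma=\frac{A_J^{-1}\delta_j}{A_J^{-1}[j,j]}.$$

Put $V_m^{J,j}=1/((P_m)_J)^{-1}[j,j]$. This is non-random, nondecreasing in $m$, and at least $\lambda_n$. Moreover,

$$\gamma^TP_m\gamma\le\gamma^TA\gamma=1/A_J^{-1}[j,j]\le\kappa V_m^{J,j}.$$

Choose $j$ to maximize $A_J^{-1}[j,j]$. The entries of $\gamma$ are then at most $1$ in absolute value, so

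$$\|P_m^{1/4}\gamma\|^2\le\|\gamma\|\,\|P_m^{1/2}\gamma\|\le(d\kappa V_m^{J,j})^{1/2}.$$

Removing the regressors one at a time in this way yields

$$\|P_m^{1/4}u_m(w,\theta)\|\le(d\kappa)^{1/4}\sum_J\sum_{j\in J}(V_m^{J,j})^{1/4}\,|u^J[j]|.$$

Now fix $J$, $j$ and $k\ge0$, and consider the times $m\ge n$ with $2^k\lambda_n\le V_m^{J,j}<2^{k+1}\lambda_n$. Apply Proposition 1 to the regressors in $J$, starting at the first such time, with $c=\delta_j$. The supremum of the corresponding summand over these times and over $w,\theta$ has $L^r$ norm at most $C(2^k\lambda_n)^{-1/4}$. Sum over $k$, $J$ and $j$. ∎

**Lemma 5.** *Let $\|x_i\|\le1$, and let $(\zeta_i)$ be martingale differences with $\|\zeta_i\|_r\le1$. Put $S_m=\sum_{i\le m}\zeta_ix_ix_i^T$. Then for $n\ge n_0$,*

$$E\Bigl[\sup_{m\ge n}\|P_m^{-1/2}S_mP_m^{-1/4}\|^r\Bigr]\le C\lambda_n^{-r/4}.$$

*Proof.* We adapt the quadratic recursion of Lai and Wei (1982). Put $\bar P_m=P_{\max(m,n)}$, and let $\nu_m$ be the norm on matrices defined by

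$$\langle A,B\rangle_m=\operatorname{tr}(\bar P_m^{-1}A\bar P_m^{-1/2}B^T).$$

Since the square root is operator monotone, $\nu_m$ is nonincreasing in $m$. Hölder's inequality in an eigenbasis, and $\|x_i\|\le1$, give

$$\nu_i(x_ix_i^T)^2=(x_i^T\bar P_i^{-1}x_i)(x_i^T\bar P_i^{-1/2}x_i)\le x_i^T\bar P_i^{-3/2}x_i.$$

The right sides for $i\le n$ sum to $\operatorname{tr}P_n^{-1/2}$. For $i>n$, convexity of $P\mapsto\operatorname{tr}P^{-1/2}$ bounds the right side by $2(\operatorname{tr}P_{i-1}^{-1/2}-\operatorname{tr}P_i^{-1/2})$. Therefore

$$s^2:=\sum_{i\ge1}\nu_i(x_ix_i^T)^2\le3d\lambda_n^{-1/2}.$$

Fix $N$, and put $Y=\max_{m\le N}\nu_m(S_m)$ and $Z^2=\sum_{i\le N}\zeta_i^2\nu_i(x_ix_i^T)^2$. Then $\|Z\|_r\le s$. Expanding the square and using monotonicity of the norms, we get

$$\nu_m(S_m)^2\le2\sum_{i\le m}\zeta_i\langle S_{i-1},x_ix_i^T\rangle_i+Z^2,\qquad m\le N.$$

The sum is a martingale whose square function is at most $YZ$. By (16) with $q=r/2$ and the Cauchy–Schwarz inequality,

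$$\|Y\|_r^2\le Cs\|Y\|_r+s^2.$$

Hence $\|Y\|_r\le Cs$. For $m\ge n$, the quantity $\nu_m(S_m)$ is the Frobenius norm of $P_m^{-1/2}S_mP_m^{-1/4}$. Letting $N\to\infty$ completes the proof. ∎
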